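# The Number of Leaders Needed for Near-Optimal Convergence Error: Unique-Games Thresholds for Static and Frequently Switching Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark, Alomair, Bushnell, and Poovendran bounded the $l^p$ convergence error of a leader-follower network by a supermodular function, which they minimized greedily. To bring this bound, taken per node, within $\delta$ of its best value for $k$ leaders, greedy selection needs about $p\ln(1/\delta)\,k$ leaders in the worst case. We study how far the factor $p\ln(1/\delta)$ can be reduced, for fixed $p\ge1$, in weighted directed networks that pass through a known sequence of $r$ topologies. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no efficient algorithm achieves a factor below $\ln(1/\delta)$ in static networks, or below $(r-1)(1-\delta^{p/r})$ with $r\ge3$ topologies. Conversely, a randomized algorithm achieves $\ln(1/\delta)+O(r\ln\ln(1/\delta))$, in time polynomial in the input length, $1/\delta$, and the horizon times the largest weighted degree. Under these assumptions, as $\delta\to0$, the greedy factor can be divided by exactly $p$ in static networks, and its leading term cannot be improved once $r\gg\ln(1/\delta)$.

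## I. Introduction

In a leader-follower multi-agent system, a few agents hold fixed states while the others average the states of their neighbors. The followers approach the convex hull of the leader states, and the error that remains at time $t$ depends on the leader set $S$. Clark, Alomair, Bushnell, and Poovendran [1] bounded the $p$-th power of the $l^p$ error by a multiple of a function $\hat f_t(S)$. They proved that $\hat f_t$ is supermodular in both static and time-varying networks. Their greedy guarantee for reaching an error level $\alpha$ is a factor $1+\ln(f_{max}/\alpha)$ in the number of leaders, where $f_{max}\le 2n$ in a network of $n$ nodes.

This guarantee is the same for every $p$ and every number of topology changes, because its analysis uses only supermodularity. The objective has more structure than that: it is a sum of $p$-th powers of survival probabilities of one Markov chain. We ask how much an algorithm can gain from this structure.

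We measure the error per node, $(\hat f_t(S)/n)^{1/p}$. An algorithm has *overhead* $\lambda$ at accuracy $\delta$ if it comes within $\delta$ of the best $k$ leaders using at most $\lambda k$ leaders. Write $\Lambda=\ln(1/\delta)$. Greedy selection has overhead $p\Lambda+2$, and $p\Lambda$ is the logarithm $\ln(n/\alpha)$ at $\alpha=n\delta^p$. For fixed $p\ge1$ and weighted directed networks with $r$ known topologies, our contributions are the following.

- We construct static networks on which greedy selection needs overhead $p\Lambda$.
- We prove that no efficient algorithm has overhead below $\Lambda$ in static networks, or below $(r-1)(1-e^{-p\Lambda/r})$ with $r\ge3$ topologies. Both bounds assume the Unique Games Conjecture (UGC) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
- We give a randomized algorithm with overhead $\Lambda+O(r\ln\Lambda)$. Its running time is polynomial in the input length, $1/\delta$, and the horizon times the largest weighted degree.

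Under these assumptions the optimal overhead is asymptotic to $\Lambda$ when $r\ll\Lambda/\ln\Lambda$, and to $p\Lambda$ when $r\gg\Lambda$. For the Euclidean norm, for instance, the worst-case number of leaders can be asymptotically halved in a static network. Slightly more than logarithmically many topology changes remove this saving. For $p>1$ we do not determine the overhead between the two ranges of $r$.

Section II reviews earlier work, and Section III gives the model and the tools. Section IV treats lower bounds in static networks. Section V presents the algorithm and the lower bound for time-varying networks. Section VI concludes. The main analytic estimate is proved in the appendix.

## II. Related Work

The guarantees of [1] rest on the classical analysis of greedy submodular optimization [2]. That analysis is optimal for set cover and maximum coverage [3], [4]. These hardness results do not transfer directly to static networks, because a walk that enters a node representing a set forgets which element it came from.

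Greedy guarantees are also known for random-walk domination [5] and absorbing random-walk centrality [6]. Maximizing the smallest eigenvalue of the grounded Laplacian is NP-hard [7]. Intercepting a single Markovian evader is NP-hard, and the factor $1-1/e$ is optimal when the number of evaders is unbounded [8]. Inapproximability results for controllability and reachability [9], [10] concern general system matrices and other objectives. We know of no earlier result that determines the dependence on $p$ for the objective of [1].

Several of our techniques are borrowed. Our static reduction follows Svensson [11] in using cyclic long codes whose selectable nodes represent transitions. His coordinates advance together and his soundness analysis finds one surviving path. Our coordinates advance independently, and we need the sharp survival probability. Decoding by influences is from Khot, Kindler, Mossel, and O'Donnell [12]. The logarithmic potential in the appendix is in the spirit of Donsker and Varadhan [13], and the choice of time scale is a standard square-function argument. Lemma 4 is a routine application of the pairwise independence method of Austrin and Mossel [14]. Our algorithm is a form of randomized rounding with alteration [15].

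## III. System Model and Preliminaries

In this section, we recall the model of [1], define the overhead, and state our complexity assumption.

### A. System Model

The node set is $V$, with $|V|=n$. Leaders keep constant states, and each follower obeys $\dot x_i=\sum_jW_{ij}(x_j-x_i)$. The interval $[0,t]$ is divided into $r$ known epochs. In each epoch the weights are constant, rational and nonnegative, and they define a strongly connected digraph. The network is *static* if $r=1$.

The states satisfy $\mathbf x(t)=P_t\mathbf x(0)$, where $P_t$ is a product of $r$ matrix exponentials. We number the epochs in the left-to-right order of these factors, that is, backwards in physical time. Let $X$ be the continuous-time walk that runs through epochs $1,\dots,r$ and jumps from $i$ to $j$ at rate $W_{ij}$. Let $\mathcal R$ be the set of nodes that it visits during $[0,t]$, and put $h_i(S)=\Pr_i(\mathcal R\cap S=\emptyset)$. The error bound of [1] is

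$$\hat f_t(S)=\sum_{i\in V}\Big[\sum_{j\in V}\Pr\nolimits_i\big(\mathcal R\cap S=\emptyset,\ X(t)=j\big)^p+h_i(S)^p\Big].$$

It is nonincreasing and supermodular [1, Theorems 3 and 6]. Define

$$\mathcal E(S)=\big(\hat f_t(S)/n\big)^{1/p},\qquad \mathcal E_k^*=\min_{|S|\le k}\mathcal E(S),\qquad \bar h(S)=\frac1n\sum_ih_i(S).$$

By [1, Theorem 1], $\mathcal E(S)$ bounds the $p$-mean distance of the nodes from the convex hull of the leader states, for initial states of unit dual norm. The inner sum over $j$ is at most $h_i(S)^p$, so

$$\frac1n\sum_ih_i(S)^p\le\mathcal E(S)^p\le\frac2n\sum_ih_i(S)^p,\qquad \bar h(S)\le\mathcal E(S)\le(2\bar h(S))^{1/p}.\tag{1}$$

### B. Definition of Overhead

**Definition 1.** An algorithm has *overhead $\lambda$ at accuracy* $\delta\in(0,1)$ if, given a network and $k$, it returns with probability at least $2/3$ a set $S$ with $|S|\le\lambda k$ and $\mathcal E(S)\le\mathcal E_k^*+\delta$. It is *efficient* if its expected running time is polynomial in the input length and in $\Theta=t\max\sum_jW_{ij}$, where the maximum is over nodes and epochs.

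Our lower bounds apply even to algorithms designed for fixed $p$, $r$ and $\delta$. A *greedy step* adds the node that decreases $\hat f_t$ the most. Both static algorithms of [1] consist of such steps.

**Lemma 1.** If $S'$ is obtained from $S$ by $j$ greedy steps, then for every nonempty $T$,
$$\mathcal E(S')\le\mathcal E(S\cup T)+\big(2e^{-j/|T|}\big)^{1/p}.$$

*Proof.* By monotonicity and supermodularity, some node of $T$ removes at least a $1/|T|$ fraction of the current excess over $\hat f_t(S\cup T)$. The initial excess is at most $2n$. Divide by $n$ and take $p$-th roots. ∎

Taking $S=\emptyset$ and $T$ optimal shows that greedy selection has overhead $p\Lambda+2$ for every $r$.

### C. Unique Games

A *unique game* consists of a vertex set $U$, a label set $[\ell]$, and a distribution on triples $(v,v',\pi)$, where $v\ne v'$ and $\pi$ is a permutation of $[\ell]$. Its *value* is the maximum of $\Pr(\sigma(v')=\pi(\sigma(v)))$ over labelings $\sigma$. The UGC [16] states that for every $\eta>0$ there is an $\ell$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. A proof has been announced in [17]. We use only the statement.

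We assume that $|U|\ge3$, that $v$ is uniform, and that $(v',v,\pi^{-1})$ has the same law as $(v,v',\pi)$. We also assume that every triple $(v,v',\mathrm{id})$ with $v\ne v'$ has positive probability. To obtain this form from a game on a graph, orient a random edge at random and replace each endpoint $v$ by a random one of $\deg(v)$ copies. This preserves the value. Then mix in uniformly random identity constraints with a small weight.

For $q\ge2$, give $\Omega=U\times\mathbb Z_q^\ell$ the uniform measure, and define $\pi x$ by $(\pi x)_{\pi(i)}=x_i$. A *game step* from $(v,x)$ draws $(v',\pi)$ given $v$ and moves to $(v',\pi x)$. Its Markov operator $A$ is self-adjoint.

**Lemma 2.** Suppose that nonnegative numbers $I_i(v)$ and $I'_i(v)$ satisfy $\sum_iI_i(v)\le b$, $\sum_iI_i'(v)\le b$, and $I_i(v)\le\mathbf E[I'_{\pi(i)}(v')\mid v]$. If the value is at most $\eta$, then $\mathbf E\sum_iI_i(v)^2\le4b^2\eta$.

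*Proof.* Label the vertices independently, giving $v$ the label $i$ with probability at least $(I_i(v)+I_i'(v))/(2b)$. The expected value of this labeling is at least
$$\frac{\mathbf E\sum_iI_i(v)I'_{\pi(i)}(v')}{4b^2}\ge\frac{\mathbf E\sum_iI_i(v)^2}{4b^2}.\qquad∎$$

## IV. Lower Bounds in Static Networks

In this section, we first show that the factor $p\Lambda$ is the true cost of greedy selection. We then prove a lower bound for all efficient algorithms.

### A. Lower Bound for Greedy Selection

**Theorem 1.** For every $\lambda<p\Lambda$ there are a static network and an integer $k$ such that $\lfloor\lambda k\rfloor$ greedy steps from $\emptyset$ leave $\mathcal E(S)>\mathcal E_k^*+\delta$.

*Proof.* Choose $k$ with $(1-1/k)^{\lambda k/p}>\delta$, and let $m=\lfloor\lambda k\rfloor$. Choose a rational $a\in(0,1)$ with $a^p<1-1/k$ and $a^m>\delta$. The network has $k$ hubs, $m$ decoys, a pool of $Z$ nodes, and $Z^2$ sources for each hub. The horizon is $t=Z$. A weight directed to a group of nodes is divided evenly among them.

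- Each source has weight $1$ to its hub.
- Each hub has weight $(1-a)a^{j-1}$ to decoy $j$, and weight $a^m$ to the pool.
- Each decoy has weight $1$ to the pool.
- Each pool node has weight $Z^{-2}$ to the set of all sources.

Let $Z\to\infty$. Almost all nodes are sources. With probability $1-o(1)$, a walk from a source visits its hub, then at most one decoy, and then a uniform pool node, where it stays. Hence, for a set $S$ of at most $m+k$ nodes that contains $b$ hubs and the decoys indexed by $J$,
$$\mathcal E(S)^p=c_p\Big(1-\frac bk\Big)\Big(1-\sum_{j\in J}(1-a)a^{j-1}\Big)^p+o(1),$$
where $c_1=2$ and $c_p=1$ for $p>1$. In particular $\mathcal E_k^*=o(1)$.

Suppose that decoys $1,\dots,j$ have been chosen, with $j<m$. Decoy $j+1$ multiplies the main term by $a^p$, and every other node multiplies it by a strictly larger factor. Greedy selection therefore takes the $m$ decoys and leaves $\mathcal E(S)\ge a^m-o(1)$. ∎

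### B. Lower Bound for All Efficient Algorithms

**Theorem 2.** Assume the UGC. For every $\epsilon>0$, given a static network with $\Theta=O_\epsilon(1)$ and an integer $k$, it is NP-hard to distinguish the following cases:

1. Some set of at most $k$ nodes has $\bar h(S)\le\epsilon$.
2. Every set has $\bar h(S)\ge e^{-|S|/k}-\epsilon$.

Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm for static networks has overhead $\lambda<\Lambda$, for any $p\ge1$ and $\delta\in(0,1)$.

The walk in the reduction carries $\ell$ independent counters modulo $q$, each advancing at rate $1$. For large $q$, a counter completes a cycle in almost deterministic time. A good labeling lets the leaders follow one counter and intercept the walk once per cycle. We show that without a good labeling, no leader set does appreciably better than a random one.

For functions on $\Omega$, define
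$$D_ig(v,x)=g(v,x+e_i)-g(v,x),\qquad\mathcal D=\sum_iD_i,\qquad T_s=e^{s\mathcal D}.$$
The semigroup $T_s$ runs the counters for time $s$, and it commutes with $A$. For an integer $N\ge q$, put $\beta=q/N$. Let $\xi\in\mathbb Z_q^\ell$ have independent Poisson$(\beta)$ coordinates, reduced modulo $q$. For a *killing function* $c:\Omega\times\mathbb Z_q^\ell\to[0,1]$, set
$$T^cg(v,x)=\mathbf E_\xi\big[(1-c(v,x,\xi))\,g(v,x+\xi)\big],\qquad K=AT^cA,\qquad\mu=\mathbf E\,c(v,x,\xi).$$
Thus $\mathbf EK^N1$ is the probability of surviving $N$ steps from a uniform start.

**Proposition 1.** Let $q\ge2$ and $0<\kappa<1/2$. For every sufficiently large $N$ there is an $\eta>0$, independent of $\ell$, with the following property. If the game has value at most $\eta$, then every killing function satisfies $\mathbf EK^N1\ge e^{-N\mu}-6\kappa$.

We prove the proposition in the appendix.

*Proof of Theorem 2.* Take $\kappa=\epsilon/12$, then $q$ large, then $N$ large, and finally $\eta$ small. Choose a multiple $B$ of $N$ and a surjection $\tilde\xi:[B]\to\mathbb Z_q^\ell$ whose value at a uniform point is within total variation distance $N^{-3}$ of $\xi$.

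The node set is $V=\Omega\times[B]$. A transition from $(v,x,b)$ adds $\tilde\xi(b)$ to $x$, takes two game steps, and draws a fresh uniform $b$. This chain preserves the uniform distribution. The identity constraints let it reach any node in two transitions, so it is irreducible. Let $W$ consist of its off-diagonal transition probabilities, and set $t=N$ and $k=n/N$.

Given $S$, let $c(v,x,\xi)$ be the fraction of $b\in\tilde\xi^{-1}(\xi)$ with $(v,x,b)\in S$. The walk makes a Poisson$(N)$ number of transitions. From a uniform start, each of its positions lies in $S$ with probability $|S|/n$. Considering exactly $N$ positions therefore changes the survival probability by at most $(1+\sqrt N)|S|/n$. Replacing the $N$ increments by copies of $\xi$ changes it by at most $N^{-2}$. Hence
$$\big|\bar h(S)-\mathbf EK^N1\big|\le\frac{2|S|}{k\sqrt N}+N^{-2},\qquad\Big|N\mu-\frac{|S|}k\Big|\le N^{-2}.\tag{2}$$

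Suppose that the value is at most $\eta$. Proposition 1 and (2) give case 2 for $|S|\le k/\epsilon$. For larger sets the inequality is trivial.

Suppose instead that a labeling $\sigma$ has value at least $1-\eta$. Take
$$S=\{(v,x,b):x_{\sigma(v)}=0,\ \tilde\xi(b)_{\sigma(v)}\ne0\}.$$
Then $|S|/n\le(1-e^{-\beta}+N^{-3})/q\le1/N$, so $|S|\le k$. In the process described by $K^N$, follow the counter named by the label of the initial vertex. The walk is killed unless one of three events occurs.

- One of the $2N$ game steps violates $\sigma$. This has probability at most $2N\eta$.
- The counter advances at least twice within one step. This has probability at most $N\beta^2=q^2/N$.
- The counter does not pass from $0$ to $1$ within time $q$. The number of advances needed is uniform on $\{1,\dots,q\}$, so this has probability $\mathbf E(q-\mathrm{Poisson}(q))_+/q\le q^{-1/2}$.

Together with (2), these bounds give case 1.

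Finally, let $\lambda<\Lambda$, and choose $\epsilon$ with $(2\epsilon)^{1/p}+\delta<e^{-\lambda}-\epsilon$. By (1), running an algorithm of overhead $\lambda$ and evaluating the size and error of its output distinguishes the two cases. ∎

## V. Leader Selection in Time-Varying Networks

In this section, we show that the bound of Theorem 2 is asymptotically attained when there are few epochs, including the static case. We then show that greedy selection is asymptotically optimal when there are many.

### A. Leader Selection Under Few Topology Changes

**Theorem 3.** Fix $p\ge1$. For all $r\ge1$ and $\delta\le e^{-2}$, a randomized algorithm has overhead $\Lambda+O(r\ln\Lambda)$, where the constant depends only on $p$. Its expected running time is polynomial in the input length, $\Theta$, and $1/\delta$.

The algorithm rounds a convex relaxation. For a function $F$ of the trajectory, define
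$$[\![F]\!]=\Big(\frac1n\sum_i\Big[\sum_j\big(\mathbf E_i|F|\mathbb 1_{X(t)=j}\big)^p+\big(\mathbf E_i|F|\big)^p\Big]\Big)^{1/p}.$$
This is a monotone seminorm, with $\mathcal E(S)=[\![\mathbb 1_{\mathcal R\cap S=\emptyset}]\!]$ and $[\![F]\!]\le2\max_i\mathbf E_i|F|$. If $F\ge0$ also depends on an independent random set $S$, then the inequalities of Jensen and Minkowski give
$$\mathbf E_S[\![F]\!]\le[\![(\mathbf E_SF^p)^{1/p}]\!].\tag{3}$$
For $y\in\mathbb R_{\ge0}^V$ with $\sum_vy_v=k$, call $y(T)=\sum_{v\in T}y_v$ the *mass* of $T$, and put
$$\Psi(y)=[\![(1-y(\mathcal R))_+]\!].$$
The function $\Psi$ is convex and agrees with $\mathcal E$ on indicator vectors.

**Lemma 3.** With probability at least $0.9$, a vector with $\Psi(y)\le\mathcal E_k^*+\delta/8$ can be found within the time bound of Theorem 3.

*Proof.* Simulate independent trajectories from each node, and replace the expectations in $\Psi$ by averages. The integrands lie in $[0,1]$ and are $1$-Lipschitz in $y$ for the $l^1$ norm. Apply Hoeffding's inequality and a union bound over a grid of mesh $\delta/(200n^2)$ in $[0,k]^V$. With $\mathrm{poly}(n,1/\delta)$ samples, the empirical function is uniformly within $\delta/24$ of $\Psi$ with probability at least $0.9$. It is convex and Lipschitz, so the projected subgradient method minimizes it within $\delta/24$ in polynomial time. A trajectory makes at most $\Theta$ jumps in expectation. ∎

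Set
$$C=\Lambda^7,\qquad\lambda_0=\lceil2p\ln\Lambda\rceil,\qquad\lambda_1=1+\Big\lceil\frac{\Lambda+\ln16+r\ln C}{1-2/\Lambda}\Big\rceil.$$

> **Algorithm Sample-and-repair**
>
> **Input:** Network, number $k$, accuracy $\delta$. **Output:** Leader set $S$.
>
> 1. Compute $y$ as in Lemma 3.
> 2. Form $S_0$ and $S_1$ from $\lambda_0k$ and $\lambda_1k$ independent draws from the distribution $y/k$.
> 3. Apply $k$ greedy steps to $S_0\cup S_1$.
> 4. Perform steps 2 and 3 a total of $\lceil100/\delta\rceil$ times, and return the set of least error.

Sampling alone controls the average survival probability. For $p>1$ this is not enough, because a few poorly served nodes can dominate $\hat f_t$. The Markov property shows that such nodes are cheap to repair.

*Proof of Theorem 3.* If $r>\Lambda$, or if $\Lambda$ is below a constant depending on $p$, the greedy overhead $p\Lambda+2$ already has the stated form. Assume therefore that $r\le\Lambda$ and that $\Lambda$ is large. The algorithm uses at most $(\lambda_0+\lambda_1+1)k=(\Lambda+O(r\ln\Lambda))k$ leaders. We analyze one trial. For $j=0,1$, the set $S_j$ misses a fixed set of mass $z$ with probability at most $e^{-\lambda_jz}$.

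Run the topology of epoch $m$ from node $v$ indefinitely. Let $Y$ be the mass of the set visited strictly before the first visit to $S_1$, and put $g_m(v)=\mathbf E_ve^{(\lambda_1-1)Y}$. Fix a trajectory. If $Y\ge z>0$, then $S_1$ misses its shortest initial segment of mass at least $z$, an event of probability at most $e^{-\lambda_1z}$. Integration gives $\mathbf E_{S_1}g_m(v)\le\lambda_1$.

Let $B=\{v:\max_mg_m(v)>C\}$. Then $\mathbf E\,y(B)\le kr\lambda_1/C$. With probability at least $1/2$, therefore,
$$y(B)\le2kr\lambda_1/C.\tag{4}$$

For any set $S_2$, the indicator that $\mathcal R$ misses $S_0\cup S_1\cup S_2$ is at most $F_0+F_1+F_2$, where
$$\begin{aligned}
F_0&=\mathbb 1[\mathcal R\cap S_0=\emptyset,\ y(\mathcal R)\le1-1/\Lambda],\\
F_1&=\mathbb 1[\mathcal R\cap S_1=\emptyset,\ y(\mathcal R\setminus B)\ge1-2/\Lambda],\\
F_2&=\mathbb 1[\mathcal R\cap S_2=\emptyset,\ y(\mathcal R\cap B)\ge1/\Lambda].
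\end{aligned}$$

*The term $F_0$.* The inequality $e^{-\lambda_0z/p}\le1-z$ holds at $z=0$ and at $z=1-1/\Lambda$, and hence between them by convexity. By (3), $\mathbf E[\![F_0]\!]\le\Psi(y)\le2$. Markov's inequality gives
$$[\![F_0]\!]\le\Psi(y)+\delta/8\tag{5}$$
with probability at least $\delta/17$, independently of (4).

*The term $F_1$.* Consider the first time in epoch $m$ at which the walk is outside $B$. Let $Y_m$ be the mass of the set that it visits from then on, within the epoch and strictly before it next meets $S_1$. Put $Y_m=0$ if there is no such time. By the strong Markov property, the expectation of $e^{(\lambda_1-1)Y_m}$ given the earlier epochs is at most $C$. Thus, for every start node $i$,
$$\mathbf E_i\exp\Big((\lambda_1-1)\sum_mY_m\Big)\le C^r.$$
If $F_1=1$, then $\sum_mY_m\ge y(\mathcal R\setminus B)\ge1-2/\Lambda$. For every outcome of $S_1$ it follows that
$$[\![F_1]\!]\le2C^re^{-(\lambda_1-1)(1-2/\Lambda)}\le\delta/8.$$

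*The term $F_2$.* The set $S_2$ is used only in the analysis. Include each $v\in B$ in it independently with probability $\min(1,2p\Lambda^2y_v)$. By (3), $\mathbf E[\![F_2]\!]\le2e^{-2\Lambda}\le\delta/24$. By Markov's inequality, some outcome has both $[\![F_2]\!]\le\delta/8$ and $|S_2|\le6p\Lambda^2y(B)$. Since $r\le\Lambda$ and $\lambda_1=O(\Lambda\ln\Lambda)$, inequality (4) gives $|S_2|\le k/(2p\Lambda)$ for large $\Lambda$.

Apply Lemma 1 with $T=S_2$, or monotonicity if $S_2$ is empty. When (4) and (5) hold, the trial returns a set with
$$\mathcal E(S)\le[\![F_0]\!]+[\![F_1]\!]+[\![F_2]\!]+2e^{-2\Lambda}\le\mathcal E_k^*+5\delta/8.$$
Each trial succeeds with probability at least $\delta/34$, so some trial succeeds with probability above $0.9$. The remaining margin of $3\delta/8$ absorbs the error of evaluating $\hat f_t$ to polynomially many bits. ∎

### B. Lower Bound Under Many Topology Changes

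**Theorem 4.** Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all $p\ge1$, $r\ge3$ and $\delta\in(0,1)$, no efficient algorithm for networks with $r$ epochs has overhead
$$\lambda<(r-1)\big(1-\delta^{p/r}\big).$$

A walk at a shared node has forgotten its origin, but its arrival time can still identify that origin. One topology change converts this timing back into a position, for all origins at once. With $r$ epochs we can therefore prescribe $r$ visits for every start node. We first describe the covering problem to be simulated.

**Lemma 4.** Assume the UGC, and let $r\ge3$ and $\epsilon>0$. Given a set $\Omega$ of size $(r-1)k$ and a rational distribution on $r$-tuples from $\Omega$, it is NP-hard to distinguish the following cases:

1. Some set of size $k$ misses a random tuple with probability at most $\epsilon$.
2. Every set $S$ misses a random tuple with probability at least $(1-|S|/|\Omega|)^r-\epsilon$.

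The proof is in the appendix.

*Proof of Theorem 4.* Take an instance of Lemma 4. List its tuples as $(z_{e,1},\dots,z_{e,r})$, with probabilities $\omega_e$, for $e=1,\dots,H$. Let
$$b=\lceil4r(H+1)/\epsilon\rceil,\qquad\tau=(H+1)b,\qquad Z=\lceil|\Omega|/\epsilon\rceil.$$
Each epoch has length $\tau$.

For each epoch $m$ and each $z\in\Omega$, create a *line* $(m,z)$ with layers $-\tau,\dots,\tau$. Layer $0$ is the node $z$ itself, which is shared by all epochs. Every other layer consists of $Z$ private nodes.

For $m\ge1$, *station* $(m,e)$ consists of the layers $l$ of line $(m,z_{e,m})$ with $|l-(\tau-eb)|<b/2$. These stations are disjoint and contain only positive layers. Station $(0,e)$ consists of $\lceil\omega_eZ'\rceil$ new source nodes. A polynomially large $Z'$ ensures that at most $\epsilon n$ nodes are not sources. It also ensures that the fractions of nodes in the stations $(0,e)$ differ from the $\omega_e$ by at most $\epsilon$ in total.

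A node *points to* a layer if it has total weight $1$ divided evenly over that layer. Epoch $m$ has the following arcs.

- On each line $(m,z)$, the nodes of each layer $l<\tau$ point to layer $l+1$.
- The nodes of station $(m-1,e)$ point to layer $1-eb$ of line $(m,z_{e,m})$.
- Every ordered pair of nodes receives an extra weight $\epsilon/(nr\tau)$.

The extra arcs give strong connectivity. The walk uses one of them with probability at most $\epsilon$, and we ignore them at this cost. Both $n$ and $\Theta$ are polynomial.

Suppose that the walk begins epoch $m$ in station $(m-1,e)$. After $j\ge1$ jumps it is in layer $j-eb$ of line $(m,z_{e,m})$. By Chebyshev's inequality, its number of jumps differs from $\tau$ by less than $b/2$, except with probability $4\tau/b^2\le\epsilon/r$. In that case it visits $z_{e,m}$, visits no other node of $\Omega$, and ends the epoch in station $(m,e)$.

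Now let $|S|\le|\Omega|$. Each private layer is entered at most once, and at a uniform node. The walk therefore meets a leader in a private layer with probability at most $|S|/Z\le\epsilon$. Hence every source $i\notin S$ in station $(0,e)$ satisfies
$$\big|h_i(S)-\mathbb 1[S\text{ misses tuple }e]\big|\le3\epsilon.$$
Consequently $\frac1n\sum_ih_i(S)^p$ is within $O(p\epsilon)$ of the probability that $S\cap\Omega$ misses a random tuple.

By (1), case 1 of Lemma 4 gives $(\mathcal E_k^*)^p=O(p\epsilon)$. In case 2, every set of size at most $\lambda k<|\Omega|$ has
$$\mathcal E(S)^p\ge\Big(1-\frac\lambda{r-1}\Big)^r-O(p\epsilon).$$
The first term on the right exceeds $\delta^p$. For small $\epsilon$, an algorithm of overhead $\lambda$ would therefore distinguish the two cases. ∎

### C. The Optimal Overhead

**Corollary 1.** Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, fix $p\ge1$, and let $\delta\to0$. The infimum $\lambda^*$ of the overheads of efficient algorithms for $r$ epochs satisfies
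$$\lambda^*=\begin{cases}(1+o(1))\,\Lambda&\text{if }r=o(\Lambda/\ln\Lambda),\\(1+o(1))\,p\Lambda&\text{if }r/\Lambda\to\infty.\end{cases}$$
For static networks, $\Lambda\le\lambda^*\le\Lambda+O(\ln\Lambda)$.

*Proof.* A static network can be divided into any number of epochs, so Theorems 2 and 3 give the first case and the last claim. The second case follows from Lemma 1 and Theorem 4, since
$$(r-1)(1-e^{-p\Lambda/r})\ge p\Lambda\Big(1-\frac1r\Big)\Big(1-\frac{p\Lambda}{2r}\Big).\qquad∎$$

The static result can also be stated for the minimum-size problem of [1], with a factor of two of slack in the benchmark. Let $k(\alpha)$ be the least size of a set with $\hat f_t(S)\le\alpha$.

**Corollary 2.** Fix $p\ge1$ and a sufficiently small ratio $\alpha/n$. In static networks, an efficient algorithm finds, with probability at least $2/3$, a set with $\hat f_t(S)\le\alpha$ and
$$\frac{|S|}{k(\alpha/2)}\le\frac1p\ln\frac n\alpha+O\Big(\ln\ln\frac n\alpha\Big).$$
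Under the assumptions of Corollary 1, no efficient algorithm guarantees a ratio below $\frac1p\ln\frac n\alpha$.

*Proof.* Run the algorithm of Theorem 3 for every $k$ with $\delta=\frac12(1-2^{-1/p})(\alpha/n)^{1/p}$, and return the smallest feasible output. For the lower bound, use Theorem 2 with $\epsilon$ small. By (1), case 1 gives $k(\alpha/2)\le k$. In case 2, every feasible set satisfies $e^{-|S|/k}\le(\alpha/n)^{1/p}+\epsilon$. ∎

## VI. Conclusion

We studied how many leaders an efficient algorithm needs in order to approach the optimal convergence error bound of [1] in weighted directed networks. Assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the greedy overhead $p\ln(1/\delta)$ can be reduced asymptotically to $\ln(1/\delta)$ in static networks, and no further. When the number of topologies is much larger than $\ln(1/\delta)$, greedy selection is asymptotically optimal.

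For $p>1$, the overhead remains open for $r$ between the orders $\Lambda/\ln\Lambda$ and $\Lambda$. Our lower bounds rely on directed arcs and do not cover symmetric weights. They do apply to the random topologies of [1], which include deterministic sequences as a special case, but our algorithm is proved only for deterministic sequences.

## Appendix

This appendix proves Proposition 1 and Lemma 4. Inner products and norms are those of $L^2(\Omega)$.

### A. Estimates for the Counter Semigroup

A character $\chi$ of $\mathbb Z_q^\ell$ satisfies $\mathcal D\chi=-\theta_\chi\chi$, where $\theta_\chi=\sum_i(1-\chi(e_i))$. Put
$$a_\chi=\operatorname{Re}\theta_\chi=\tfrac12\sum_i|1-\chi(e_i)|^2.$$
The *degree* of $\chi$ is the number of $i$ with $\chi(e_i)\ne1$. For each such $i$ we have $|1-\chi(e_i)|\ge4/q$, so
$$|\theta_\chi|\le qa_\chi/2,\qquad a_\chi\ge8\deg(\chi)/q^2.\tag{6}$$

Write $\Gamma(w)=\sum_i(D_iw)^2$. For $0\le g\le1$,
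$$\Gamma(T_sg)\le1/(4s)\quad\text{pointwise}.\tag{7}$$
Indeed, if $\zeta$ has independent Poisson$(s)$ coordinates, then $D_iT_sg(v,x)=\mathbf E[g(v,x+\zeta)(\zeta_i-s)]/s$. The variables $(\zeta_i-s)/\sqrt s$ are centered and orthonormal, so (7) follows from Bessel's inequality.

**Lemma 5.** For all $q\ge2$ and $s_0,\tau>0$ there is an $\eta>0$, independent of $\ell$, with the following property. If the game has value at most $\eta$, $s\ge s_0$, and $0\le g\le1$, then $w=T_sAg$ satisfies $\mathbf E\sum_i(D_iw)^4\le\tau$.

*Proof.* Replacing $g$ by $T_{s-s_0}g$, we may take $s=s_0$. Put
$$I_i(v)=\mathbf E_x(D_iw(v,x))^2,\qquad I_i'(v)=\mathbf E_x(D_iT_sg(v,x))^2.$$
Since $w=AT_sg$, Jensen's inequality and (7) give the hypotheses of Lemma 2 with $b=1/(4s)$. Hence $\mathbf E\sum_iI_i(v)^2\le\eta/(4s^2)$.

Split $D_iw(v,\cdot)=f_1+f_2$ into the parts of degree at most $d$ and greater than $d$. Because $|D_iw|\le1$, we have $(D_iw)^4\le16f_1^4+4f_2^2$. Hypercontractivity [18, Theorem 10.21] gives $\mathbf E f^4\le(9q)^d(\mathbf E f^2)^2$ for real functions $f$ of degree at most $d$ on $\mathbb Z_q^\ell$. Using this for $f_1$, and Parseval's identity with (6) for $f_2$, we obtain
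$$\mathbf E\sum_i(D_iw)^4\le\frac{4(9q)^d\eta}{s^2}+8\sup_{a\ge8d/q^2}ae^{-2sa}.$$
Choose $d$ large and then $\eta$ small. ∎

### B. Proof of Proposition 1

We may assume that $N\mu\le1/\kappa$, since otherwise the claim is trivial. Constants in $O(\cdot)$ depend only on $q$ and $\kappa$. Let $1/\gamma$ be an integer that is large in terms of $q$ and $\kappa$, and set
$$M=\gamma^{-5},\qquad J=\gamma^{-7},\qquad N\ge4^J,\qquad\Delta=\lceil\kappa^3N\rceil.$$
Take $\eta$ from Lemma 5 with $s_0=\beta$ and $\tau=1/M$.

Call $h$ *admissible* if $h=Ag$ for some $0\le g\le1$, and $0\le h-Kh\le1/\Delta$. If $h$ is admissible, so is $Kh$. Define $\Phi(h)=\mathbf E\ln(\kappa+h)$.

**Lemma 6.** For every admissible $h$ there is an integer $1\le m\le\kappa^2N$ such that
$$\Phi(h)-\Phi(K^mh)\le m(\mu+\kappa/N).$$

We first deduce the proposition. The function $h_0=\Delta^{-1}\sum_{u=1}^\Delta K^u1$ is admissible. It satisfies $\mathbf E(1-h_0)\le\Delta\mu\le2\kappa^2$, so $\Phi(h_0)\ge-2\kappa$. Apply Lemma 6 repeatedly until the total number $u$ of steps is at least $N$. Then $u\le(1+\kappa^2)N$, and therefore $\Phi(K^uh_0)\ge-N\mu-5\kappa$. By Jensen's inequality,
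$$\mathbf EK^N1\ge\mathbf EK^uh_0\ge e^{-N\mu-5\kappa}-\kappa\ge e^{-N\mu}-6\kappa.$$

*Proof of Lemma 6.* We find a time scale at which $h$ is close to a smoothed function $w$, and show that the counters rarely change $w$ by much at that scale. A reflection argument then gives the required estimate for $w$, which we transfer to $h$.

For an integer $m\ge1$ write $s=m\beta$. Then $m\mu=O(s)$ and $0\le h-K^mh\le m/\Delta=O(s)$. Let $Q=AT_\beta A$, which dominates $K$ on nonnegative functions. For every $s'\ge0$, the function $w=T_{s'}h$ satisfies $w-Q^mw\le m/\Delta$. Hence
$$\|w\|^2-\|Q^mw\|^2\le2\langle w,w-Q^mw\rangle=O(s).\tag{8}$$

*Step 1: choice of scale.* Let $\omega_\chi$ be the squared modulus of the coefficient of $\chi$ in $h(v,\cdot)$, averaged over $v$. Apply (8) with $m=1$ and $s'=0$, and use $\|Qh\|\le\|T_\beta h\|$. This gives $\sum_\chi\omega_\chi(1-e^{-2\beta a_\chi})=O(\beta)$, and so
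$$\sum_\chi\omega_\chi\min(a_\chi,1/\beta)=O(1).\tag{9}$$
By (6),
$$\|h-T_{s'}h\|^2\le q^2\sum_\chi\omega_\chi\min(1,s'a_\chi)^2.$$
Let $m$ range over $2,4,\dots,2^J$, with $s'=Ms$. Summing geometric series gives $\sum_m\min(1,s'a)^2/s'\le\min(4a,1/\beta)$. By (9), for one of these values of $m$ the function $w=T_{s'}h$ satisfies
$$\|h-w\|^2=O(Ms/J)=O(\gamma^2s).\tag{10}$$
Fix this $m$. We have $m\le2^{-J}N\le\kappa^2N$ and $s\le q2^{-J}=O(\gamma)$. Since $ae^{-s'a}\le\min(a,1/s')$ and $s'\ge\beta$, equations (6) and (9) also give
$$\mathbf E\Gamma(w)=O(1),\qquad\|\mathcal Dw\|^2=O(1/s').\tag{11}$$

*Step 2: large changes are rare.* Let $(v,x(0))$ be uniform, and run the counters $x(u)$ in continuous time. The martingale
$$\mathcal M_u=w(v,x(u))-w(v,x(0))-\int_0^u\mathcal Dw(v,x(u'))\,du'$$
has $\mathbf E\mathcal M_u^2=u\,\mathbf E\Gamma(w)$. By Dynkin's formula,
$$\begin{aligned}\frac d{du}\mathbf E\mathcal M_u^4&=\mathbf E\sum_i\big[(\mathcal M_u+D_iw)^4-\mathcal M_u^4-4\mathcal M_u^3D_iw\big]\\&\le8\,\mathbf E[\mathcal M_u^2\Gamma(w)]+3\,\mathbf E\sum_i(D_iw)^4.\end{aligned}$$
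By (7), (11) and Lemma 5, $\mathbf E\mathcal M_s^4=O(s/M)$. By (11), the second moment of $\int_0^s|\mathcal Dw|$ is also $O(s/M)$. The inequalities of Doob and Markov now give
$$\Pr\Big(\sup_{u\le s}|w(v,x(u))-w(v,x(0))|>\gamma\Big)=O(\gamma^{-4}s/M)=O(\gamma s).\tag{12}$$

*Step 3: reflection.* We separate the game steps from the counters. Let $\mathbf v_0=(v_0,\rho_0)$ consist of a uniform vertex and an independent uniform permutation. Draw $(v_l,\pi_l)$ from the game given $v_{l-1}$, and put $\rho_l=\pi_l\rho_{l-1}$ and $\mathbf v_l=(v_l,\rho_l)$. The chain $\mathbf v_0,\dots,\mathbf v_{2m}$ is stationary and reversible.

Independently, let $x^i=x^{i-1}+\xi^i$, $i\in\mathbb Z$, be the stationary counter chain with independent increments distributed as $\xi$. Write $g(\mathbf v,x)=g(v,\rho x)$, and put
$$c_i=c(v_{2i-1},\rho_{2i-1}x^{i-1},\rho_{2i-1}\xi^i),\qquad\Xi=\prod_{i=1}^m(1-c_i).$$
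The law of $\xi$ is invariant under permutations. Hence $\mathbf Ec_i=\mu$ and, for all $f$ and $g$,
$$\langle f,K^mg\rangle=\mathbf E\big[f(\mathbf v_0,x^0)\,g(\mathbf v_{2m},x^m)\,\Xi\big].\tag{13}$$

Let $F=\ln(\kappa+w)$ and $\phi=1/(\kappa+w)$. Both are bounded Lipschitz functions of $w$, with constants $O(1)$. Define
$$z=F(\mathbf v_{2m},x^m)-F(\mathbf v_0,x^0),\qquad z_i=F(\mathbf v_{2m},x^i)-F(\mathbf v_0,x^i).$$
Let $G$ be the event that $|w(\mathbf v_l,x^i)-w(\mathbf v_l,x^0)|\le\gamma$ for $l\in\{0,2m\}$ and all $0\le i\le m$. By (12), $\Pr(G^c)=O(\gamma s)$. On $G$ we have $|z-z_i|=O(\gamma)$ for $0\le i\le m$.

By (8), $\mathbf Ez^2=O(s)$. Also $\mathbf Ez_0^2=O(\|w\|^2-\|A^mw\|^2)=O(s)$, because $\|Q^mw\|\le\|A^mw\|$. Stationarity gives $\mathbf Ez=0$, and reversibility shows that $z_0$ has a symmetric distribution. The function $\psi(u)=u-\tanh u$ is odd and satisfies $0\le\psi'(u)\le u^2$. Therefore
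$$|\mathbf E\tanh z|=|\mathbf E[\psi(z)-\psi(z_0)]|\le\mathbf E\big[|z-z_0|(z^2+z_0^2)\big]=O(\gamma s).$$
Put $Y=(1+\tanh z)\mathbb 1_G$. Then $0\le Y\le\min(2,e^z)$ and $\mathbf EY\ge1-O(\gamma s)$.

Fix $i\in\{1,\dots,m\}$ and let $i'=m+1-i$. Reverse the game steps and shift the counters, by setting
$$\tilde{\mathbf v}_l=\mathbf v_{2m-l},\qquad\tilde x^u=x^{u+i-i'}.$$
The new configuration has the same law as the old one, and we mark its quantities with tildes. It satisfies $\tilde c_{i'}=c_i$ and $\tilde z_{i'}=-z_i$. On $G\cap\tilde G$ we thus have $|z+\tilde z|=O(\gamma)$, so $Y+\tilde Y\le2+O(\gamma)$. Outside this event one of $Y$ and $\tilde Y$ vanishes, and the same bound holds. Consequently
$$\mathbf E[Yc_i]+\mathbf E[Yc_{i'}]=\mathbf E[(Y+\tilde Y)c_i]\le(2+O(\gamma))\mu.$$
Sum over $i$, and use (13) together with $\Xi\ge1-\sum_ic_i$. This gives
$$\langle\phi,K^m(\kappa+w)\rangle=\mathbf E[e^z\Xi]\ge\mathbf E[Y\Xi]\ge1-m\mu-O(\gamma s).$$
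Since $\langle\phi,\kappa+w\rangle=1$ and $K^m1\le1$, we conclude that
$$\langle\phi,w-K^mw\rangle\le m\mu+O(\gamma s).\tag{14}$$

*Step 4: return to $h$.* By (13),
$$\langle\phi,(I-K^m)(h-w)\rangle=\mathbf E\Big[(h-w)(\mathbf v_{2m},x^m)\,\big(\phi(\mathbf v_{2m},x^m)-\phi(\mathbf v_0,x^0)\,\Xi\big)\Big].$$
The second factor has second moment $O(s)$, by (8) and $\mathbf E(1-\Xi)\le m\mu$. By (10) and the Cauchy–Schwarz inequality, the expression is $O(\gamma s)$. Hence (14) also holds with $h-K^mh$ in place of $w-K^mw$.

By concavity of the logarithm,
$$\Phi(h)-\Phi(K^mh)\le\Big\langle\frac1{\kappa+K^mh},\,h-K^mh\Big\rangle.$$
We have $0\le h-K^mh\le O(s)$ pointwise, and $\mathbf E|w-K^mh|\le\|w-h\|+O(s)=O(\gamma)$. Replacing the first factor by $\phi$ therefore costs $O(\gamma s)$. We obtain
$$\Phi(h)-\Phi(K^mh)\le m\mu+O(\gamma m/N),$$
which proves the lemma for small $\gamma$. ∎

### C. Proof of Lemma 4

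For $g:\mathbb Z_q^\ell\to[0,1]$, let $\mathrm{Inf}_i^{\le d}(g)$ be the sum of $|\hat g(\chi)|^2$ over characters of degree at most $d$ with $\chi(e_i)\ne1$. These quantities are convex in $g$, and their sum over $i$ is at most $d$. We use the following special case of a theorem of Mossel [19], as stated in [14].

*Let $\nu$ be a distribution on $\mathbb Z_q^r$ with full support and with uniform, pairwise independent coordinates. For every $\epsilon>0$ there are $d$ and $\tau>0$, independent of $\ell$, with the following property. Suppose that the vectors $(x_i^1,\dots,x_i^r)$, $i\in[\ell]$, are independent samples from $\nu$, and that $\max_i\mathrm{Inf}_i^{\le d}(g)<\tau$. Then $|\mathbf E\prod_mg(x^m)-(\mathbf Eg)^r|\le\epsilon/2$.*

Take $q=r-1$, $\Omega=U\times\mathbb Z_q^\ell$, and $k=|\Omega|/q$. To define $\nu$, first choose the set of coordinates that equal zero. It is all of $[r]$ with probability $q^{-2}$, and it is each singleton with probability $q^{-1}(1-q^{-1})$. These probabilities sum to $1$. Give the other coordinates independent uniform nonzero values. The resulting coordinates are uniform and pairwise independent. Mixing with the uniform distribution, with weight $\epsilon/2$, preserves both properties and gives full support.

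To draw a tuple, choose $v$ uniformly and $x^1,\dots,x^r$ as above. Then apply an independent game step to each $(v,x^m)$.

If a labeling $\sigma$ has value at least $1-\eta$, the set $\{(v,x):x_{\sigma(v)}=0\}$ has size $k$. It misses the tuple with probability at most $\epsilon/2+r\eta$, which is at most $\epsilon$ for small $\eta$.

Suppose that the value is at most $\eta$. Given $S$, let $w=A\mathbb 1_{\Omega\setminus S}$. The probability that $S$ misses the tuple is $\mathbf E\prod_mw(v,x^m)$. Apply Lemma 2 to the influences of $w(v,\cdot)$ and of $\mathbb 1_{\Omega\setminus S}(v,\cdot)$. The fraction of vertices at which $w(v,\cdot)$ has an influence of at least $\tau$ is then at most $4d^2\eta/\tau^2$, which is at most $\epsilon/2$ for small $\eta$. Mossel's theorem applies at all other vertices. By Jensen's inequality,
$$\mathbf E\prod_mw(v,x^m)\ge\mathbf E_v\big(\mathbf E_xw(v,x)\big)^r-\epsilon\ge\Big(1-\frac{|S|}{|\Omega|}\Big)^r-\epsilon.\qquad∎$$
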